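# The Exact Recovery Threshold of Semidefinite Programming on General Background Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajek, Wu and Xu proved that semidefinite programming (SDP) attains the exact recovery threshold of the binary censored block model on an Erdős–Rényi background graph. Their proof reduces the success of the SDP to $n$ scalar tests, one per vertex. We ask whether other background graphs admit such a reduction. We show that every graph whose edges have effective resistance $O(1/\log n)$ does: the smallest eigenvalue of the normalized dual certificate is asymptotically its smallest diagonal entry in a deterministic basis. This gives (1) a formula for the sharp threshold of the SDP on all such graphs, whether or not the SDP is statistically optimal there; (2) a simpler formula on vertex-transitive graphs; (3) for lattices with repeated measurements, optimality of the SDP in high dimension and strict suboptimality in dimension two. The underlying theorem holds for general random sums of rank-one matrices.

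## 1 Introduction

In the *binary censored block model* [1], the $n$ vertices of a known *background graph* $G$ are divided into two hidden clusters. Every edge reports whether its endpoints are in the same cluster, and each report is wrong independently with probability $\epsilon$. The task is to recover the partition exactly. We study when the SDP relaxation of the maximum likelihood (ML) estimator does so without rounding, for fixed $\epsilon\in(0,1/2)$.

For $G\sim\mathcal G(n,a\log n/n)$, Hajek, Wu and Xu [12, Theorems 6 and 7] showed that the SDP succeeds if $a(\sqrt{1-\epsilon}-\sqrt\epsilon)^2>1$, and that no estimator does under the reverse inequality. Success requires a random quadratic form to be positive in every direction. Their proof shows that only $n$ directions matter: it is enough that a clear majority of the reports at each vertex be correct. The threshold then comes from a union bound.

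That argument depends on the expansion of $G$, and on other graphs the SDP can fail although every vertex passes its test. *Does every background graph nevertheless have its own list of about $n$ tests, fixed before the noise is drawn, that decides whether the SDP succeeds?* We show that it does whenever the edges have effective resistance $O(1/\log n)$, as they do in the setting of [12]. No expansion, regularity or randomness of $G$ is assumed.

- **General graphs.** There are $n-1$ deterministic test functions, orthonormal for the Dirichlet energy of $G$, which determine the minimum of the quadratic form up to $o(1)$. The sharp threshold of the SDP is the noise level at which the union bound over the worst orthonormal basis reaches one.
- **Vertex-transitive graphs.** The threshold is determined by a single test function.
- **Lattices with repeated measurements.** The SDP attains the information-theoretic threshold in every sufficiently high fixed dimension. In dimension two it misses that threshold for every $\epsilon$.

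The main step is a theorem on random sums of rank-one matrices, stated in Section 4.

**Closest earlier work.** Besides Erdős–Rényi graphs [12, 3], the sharp threshold of the SDP is known for random regular graphs [13]. Bandeira [3] showed that the largest eigenvalue of a random Laplacian is, under mild conditions, close to its largest diagonal entry. Our main theorem is modeled on that statement. His comparison is on the scale of the degrees, so it does not locate the threshold when $G$ has a small spectral gap. For deterministic regular graphs, Abbe, Bandeira, Bracher and Singer [1] gave a sufficient condition that loses a factor of two on the best expanders and degenerates as the gap closes. The matrix Chernoff bound [19], normalized by effective resistances as in [17], needs no gap, but it does not give the sharp constant either (Remark 1).

**Further literature on recovery from pairwise measurements.** Information-theoretic conditions on general graphs are obtained in [8]. Sharp thresholds for several graphs with locality are attained in [7] by multi-stage algorithms, and approximate recovery on grids is studied in [10]. Fei and Chen [9] determine the error rate of the rounded SDP on Erdős–Rényi graphs. Guo, Fang and Lu [11] find the sharp threshold of an SDP in a different setting where it is suboptimal, the stochastic block model with logarithmically many clusters.

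**Notation.** Throughout, $L=\log n$. We write $|x|$ for the Euclidean norm, and $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms. The submatrix of $X$ with rows $S$ and columns $T$ is $X_{S,T}$. Relative entropy is $D(\cdot\|\cdot)$, where a number in $[0,1]$ stands for a Bernoulli law. Constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. We put
$$\bar w=1-2\epsilon,\qquad \beta=\tfrac12\log\tfrac{1-\epsilon}{\epsilon},\qquad \psi=\psi(\epsilon)=-\log\big(2\sqrt{\epsilon(1-\epsilon)}\big),$$
and note that $\bar w=\tanh\beta<\beta$.

## 2 Censored block model on a general background graph

### 2.1 Reduction to $n-1$ scalar tests

Let $G=([n],E)$ be connected and loopless. Parallel edges are allowed and represent repeated measurements. Let $\sigma^*\in\{\pm1\}^n$ encode the clusters. An edge $e$ joining $i$ and $j$ reports $\sigma_i^*\sigma_j^*w_e$, where the signs $w_e$ are independent and equal to $-1$ with probability $\epsilon$. Let $A_{ij}$ be the sum of the reports between $i$ and $j$. The ML estimator maximizes $\sigma^\top A\sigma$ over $\sigma\in\{\pm1\}^n$, and its relaxation is
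$$\max_Y\ \langle A,Y\rangle\qquad\text{s.t.}\quad Y\succeq0,\quad Y_{ii}=1,\ i\in[n].\tag{1}$$
The SDP *succeeds* if $Y^*=\sigma^*(\sigma^*)^\top$ is the unique solution of (1). It *fails* if $Y^*$ is not a solution.

A *potential* is a function $f:[n]\to\mathbb R$, taken modulo constants. Orient the edges arbitrarily and write $\nabla_ef=f(i)-f(j)$ for $e=(i,j)$. Define the energy, the signed energy and the margin by
$$\mathcal E(f)=\sum_e(\nabla_ef)^2,\qquad \mathcal E_w(f)=\sum_ew_e(\nabla_ef)^2,\qquad \gamma(w)=\min_{\mathcal E(f)=1}\mathcal E_w(f).$$
Up to conjugation by $\sigma^*$, the form $\mathcal E_w$ is the dual certificate of [12]. The SDP succeeds if $\gamma(w)>0$ and fails if $\gamma(w)<0$ (Lemma 1).

The energy makes the potentials a Euclidean space of dimension $n-1$, and orthonormality of potentials refers to this structure. The effective resistance of $e$ is $R_e=\max_{\mathcal E(f)=1}(\nabla_ef)^2$. We consider sequences of graphs such that, for an arbitrary constant $C_0$,
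$$|E|\le n^2,\qquad \max_eR_e\le R:=C_0/\log n.\tag{2}$$
The resistance bound holds if the minimum degree is $\Omega(\log n)$ and the normalized spectral gap is $\Omega(1)$. It also holds for many graphs with poor expansion, such as the lattices of Section 3.2.

**Theorem 1.** *Assume (2). There is an orthonormal basis of potentials $f_1,\dots,f_{n-1}$, depending only on $G$ and $\epsilon$, such that*
$$0\le\mathbb E\Big[\min_j\mathcal E_w(f_j)-\gamma(w)\Big]=o(1).$$

The quantity in brackets is nonnegative, so it tends to zero in probability. Each test $\mathcal E_w(f_j)>0$ is a weighted majority vote among the reports.

### 2.2 The threshold

The large deviation rate for the signs to have mean $t\in[-1,1]$ is
$$I_\epsilon(t)=D\big(\tfrac{1-t}2\,\big\|\,\epsilon\big)=\psi-\beta t+\tfrac{t^2}2+\tfrac{t^4}{12}+\cdots,\tag{3}$$
where the omitted terms are even powers with positive coefficients. Define the *cost* of a nonconstant potential by
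$$\Lambda_\epsilon(f)=\min\Big\{\sum_eI_\epsilon(t_e):\ t\in[-1,1]^E,\ \sum_et_e(\nabla_ef)^2\le0\Big\}.$$
Taking the supremum over orthonormal bases of potentials, set
$$Z_\epsilon(G)=\sup_{f_1,\dots,f_{n-1}}\ \sum_je^{-\Lambda_\epsilon(f_j)},\qquad \epsilon^*(G)=\inf\{\epsilon\in(0,\tfrac12]:Z_\epsilon(G)\ge1\}.$$

**Theorem 2.** *Assume (2). If $\epsilon<\liminf\epsilon^*(G)$, then the SDP succeeds with probability $1-n^{-\Omega(1)}$, for every $\sigma^*$.*

The following converse shows that $\epsilon^*(G)$ is the sharp threshold.

**Theorem 3.** *Assume (2). If $\epsilon>\limsup\epsilon^*(G)$, then the SDP fails with high probability, for every $\sigma^*$.*

**Remark 1.** If $\mathcal E(f)=1$, then $(\nabla_ef)^2\le R$. Since $I_\epsilon(t)\ge\max\{0,\psi-\beta t\}$, we have $\sum_eI_\epsilon(t_e)\ge R^{-1}\sum_e(\nabla_ef)^2(\psi-\beta t_e)$. Therefore
$$\Lambda_\epsilon(f)\ge\psi/R.\tag{4}$$
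Theorem 2 thus gives success when $\psi>C_0$, which is the condition that the matrix Chernoff method yields. On high-dimensional lattices this condition is off by a factor of two (Theorem 5).

## 3 Vertex-transitive background graphs

### 3.1 A single test function

Let $\Lambda_\epsilon(G)=\min_f\Lambda_\epsilon(f)$ be the cost of the cheapest potential. The minimum is attained by compactness. On a vertex-transitive graph, the threshold is the noise level at which this cost equals $\log n$.

**Theorem 4.** *Assume (2), and fix $\epsilon'\in(0,1/2)$.*

*(a) If $\epsilon<\epsilon'$ and $\Lambda_{\epsilon'}(G)\ge\log n$, then the SDP succeeds with high probability.*

*(b) If $\epsilon>\epsilon'$, $\Lambda_{\epsilon'}(G)\le\log n$, and $G$ is vertex-transitive, then the SDP fails with high probability.*

The indicator of a vertex set costs $\psi$ times the size of its cut. The ML estimator is affected only by these indicators, whereas the SDP is affected by all potentials.

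### 3.2 Lattices with repeated measurements

Fix $d\ge2$ and $\kappa>0$. Let $G$ be the $d$-dimensional discrete torus with $n$ vertices and equal side lengths, with every edge repeated $m=\lceil\kappa\log n\rceil$ times. For statements about arbitrary estimators, $\sigma^*$ is uniformly random.

**Theorem 5.** *Put $\kappa^*=1/(2d\psi)$. If $\kappa<\kappa^*$, every estimator recovers $Y^*$ with probability tending to zero. Moreover:*

*(a) There is $d_0(\epsilon)$ such that, for $d\ge d_0(\epsilon)$ and every $\kappa>\kappa^*$, the SDP succeeds with high probability.*

*(b) Let $d=2$. The ML estimator is correct with high probability for every $\kappa>\kappa^*$. However, there is $\kappa_1(\epsilon)>\kappa^*$ such that the SDP fails with high probability for every $\kappa<\kappa_1(\epsilon)$.*

In dimension two, the SDP fails when the four bundles of measurements at a vertex are corrupted unevenly, even though most of the reports at that vertex remain correct.

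## 4 Random sums of rank-one matrices

Let $(v_e)_{e\in E}$ be vectors in a Euclidean space of dimension at most $n$, with
$$|E|\le n^2,\qquad\sum_ev_ev_e^\top\preceq\mathbf I,\qquad|v_e|^2\le R=C_0/\log n.\tag{5}$$
For $y\in\mathbb R^E$ put $X(y)=\sum_ey_ev_ev_e^\top$.

**Theorem 6.** *Assume (5), and let $\omega_e$ be independent centered random variables in $[-1,1]$. Then*
$$\mathbb E\,\lambda_{\max}(X(\omega))=\max_{(u_j)}\ \mathbb E\max_j\langle u_j,X(\omega)u_j\rangle+o(1),$$
*where the outer maximum is over deterministic orthonormal bases.*

Rudelson's inequality [16] bounds the left side by $C\sqrt{R\log n}$, which is of constant order here. The bounds of [20, 4] remove or reduce the logarithmic factor when a sum is sufficiently noncommutative. Theorem 6 treats the case in which this factor is really present. It shows that a fixed diagonal accounts for it, including the leading constant.

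The proof shows that the top eigenvalue is produced by a small group of vectors on which the noise is biased. It has three steps.

1. We smooth the noise, and bound the remainder by the inequalities of [20, 4]. The idea of removing the large covariance directions before applying such inequalities is borrowed from Bansal, Jiang and Meka [5].
2. The smoothed noise is small outside a sparse set. A random restriction argument in the style of Bourgain and Tzafriri [6] splits this set into nearly orthogonal groups.
3. We discretize the possible test vectors by Sudakov's inequality, as is done in nonlinear large deviations [2]. The paving theorem [15] then sorts them into a few nearly orthonormal families.

## 5 Conclusions

The reduction of the SDP to scalar tests is available on every background graph with resistances $O(1/\log n)$, provided that vertices are replaced by suitable potentials. It locates the threshold of the SDP, including on graphs where that threshold differs from the information-theoretic one.

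The formula is variational, and we have not found a closed form for the square lattice. We also do not know whether Theorem 1 holds under the weaker assumption $\max_eR_e\to0$. Some such assumption is needed for a sharp threshold, since a single bridge makes the SDP fail with probability at least $\epsilon$.

## 6 Proofs

We use the following published results. Here $\omega$ is as in Theorem 6, and $g$ is a standard Gaussian vector.

**(T1)** *Talagrand's inequality* [18, Theorem 2.1.13]. A convex $\lambda$-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies $\mathbb P\{|F-\mathbb EF|\ge t\}\le Ce^{-ct^2/\lambda^2}$. Consequently, $N$ such functions satisfy $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+C\lambda\sqrt{\log 2N}$.

**(T2)** *Gaussian comparison and Sudakov's inequality* [14, Chapters 3, 4 and 6]. For a bounded set $T\subset\mathbb R^E$, let $\ell(T)=\mathbb E\sup_{a\in T}|\langle a,g\rangle|$. Then $\mathbb E\sup_{a\in T}|\langle a,\omega\rangle|\le\sqrt{2\pi}\,\ell(T)$. Also, $T$ contains a $\rho$-net of size at most $\exp(C\ell(T)^2/\rho^2)$.

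**(T3)** *Matrix Chernoff bound* [19, Theorem 5.1.1]. Independent $q\times q$ matrices with $0\preceq S_i\preceq b\mathbf I$ satisfy $\mathbb E\|\sum S_i\|\le2\|\sum\mathbb ES_i\|+b\log q$.

**(T4)** *Gaussian series.* For symmetric $q\times q$ matrices $H_i$, let $\sigma^2=\|\sum H_i^2\|$ and $v=\sup_{|y|=1}\|\sum y_iH_i\|_F$. Then
$$\mathbb E\Big\|\sum g_iH_i\Big\|\le\sigma\sqrt{2\log2q},\qquad \mathbb E\Big\|\sum g_iH_i\Big\|\le C\Big(\sigma(\log 2q)^{1/4}+\sqrt{\sigma v\log 2q}\Big).$$
The first bound is [19, Theorem 4.1.1]. The second is [20, Corollary 3.6], combined with the bound $\sqrt{\sigma v}$ on its alignment parameter from [4, Proposition 4.6].

**(T5)** *Paving* [15, Theorem 6.1]. Let $T$ be symmetric with zero diagonal, and let $0<\eta<1$. The index set of $T$ has a partition into at most $C\eta^{-4}$ parts $S$, each with $\|T_{S,S}\|\le\eta\|T\|$.

Theorem 6 is proved in Section 6.3, independently of the other results.

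### 6.1 Proofs for Section 2: General background graphs

The first lemma is the standard optimality criterion; compare [12, Lemma 9].

**Lemma 1.** *The SDP succeeds if $\gamma(w)>0$ and fails if $\gamma(w)<0$.*

*Proof.* Write a feasible $Y$ as the Gram matrix of unit vectors $\sigma_i^*x_i$. Then
$$\langle A,Y^*-Y\rangle=\sum_{e=(i,j)}w_e|x_i-x_j|^2,$$
which is the sum of $\mathcal E_w$ over the coordinates of $i\mapsto x_i$. If $\gamma(w)>0$, this is positive unless all the $x_i$ coincide, that is, unless $Y=Y^*$. If $\mathcal E_w(f)<0$, take $x_i=(\cos sf(i),\sin sf(i))$. The sum is then $s^2\mathcal E_w(f)+O(s^4)$, which is negative for small $s$. ∎

*Proof of Theorem 1.* In the Euclidean space of potentials, let $v_e$ be the vector that represents the functional $f\mapsto\nabla_ef$. Then $|v_e|^2=R_e$ and $\sum_ev_ev_e^\top=\mathbf I$. With $\omega_e=(\bar w-w_e)/2$, every unit potential satisfies $\mathcal E_w(f)=\bar w-2\langle f,X(\omega)f\rangle$. Apply Theorem 6. ∎

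The next lemma compares costs with probabilities. A subscript on $\mathbb P$ gives the noise level.

**Lemma 2.** *The function $\epsilon\mapsto Z_\epsilon(G)$ is nondecreasing. Assume (2), fix $0<\epsilon_1<\epsilon_2<1/2$, and put $s=(\epsilon_2-\epsilon_1)/(1-\epsilon_1)$. There is $c>0$ such that, for large $n$ and every unit potential $f$,*
$$\mathbb P_{\epsilon_1}\{\mathcal E_w(f)\le s\}\le n^{-c}e^{-\Lambda_{\epsilon_2}(f)},\tag{6}$$
$$\mathbb P_{\epsilon_2}\{\mathcal E_w(f)\le-s/2\}\ge n^{c}e^{-\Lambda_{\epsilon_1}(f)}.\tag{7}$$

*Proof.* For $t\in[-1,1]$ let $t'=(1-s)t-s$. Since $\epsilon_2=(1-s)\epsilon_1+s$, joint convexity of relative entropy gives
$$I_{\epsilon_2}(t')\le(1-s)I_{\epsilon_1}(t).\tag{8}$$
As $t'\le t$, it follows that $\Lambda_{\epsilon_2}(f)\le\Lambda_{\epsilon_1}(f)$, which proves monotonicity. Put $a_e=(\nabla_ef)^2$, so that $\sum a_e=1$ and $\sum a_e^2\le R$.

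Let $F$ be the event in (6), which we may assume is nonempty. Let $\nu$ be the law of $w$ given $F$, and let $t_e$ be the mean of $w_e$ under $\nu$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
$$-\log\mathbb P_{\epsilon_1}(F)=D(\nu\|\mathbb P_{\epsilon_1})\ge\sum_eI_{\epsilon_1}(t_e).$$
We have $\sum a_et_e\le s$, and hence $\sum a_et_e'\le0$. By (8), the right side is at least $\Lambda_{\epsilon_2}(f)/(1-s)$. Since $\Lambda_{\epsilon_2}(f)\ge cL$ by (4), this proves (6).

Now let $F$ be the event in (7), and let $t$ attain $\Lambda_{\epsilon_1}(f)$. Let $\nu$ be the product law on signs with means $t_e'$. Under $\nu$, the variable $\mathcal E_w(f)$ has mean at most $-s$ and variance at most $R$, so $\nu(F)\ge1-4R/s^2$. Data processing and (8) give
$$\nu(F)\log\frac1{\mathbb P_{\epsilon_2}(F)}\le D(\nu\|\mathbb P_{\epsilon_2})+\log2\le(1-s)\Lambda_{\epsilon_1}(f)+\log2.$$
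Together with (4), this proves (7). ∎

*Proof of Theorem 2.* Take $\epsilon_1=\epsilon<\epsilon_2<\liminf\epsilon^*(G)$, so that $Z_{\epsilon_2}(G)<1$ for large $n$. Summing (6) over the basis of Theorem 1 gives $\mathbb P\{\min_j\mathcal E_w(f_j)\le s\}\le n^{-c}$. Since $\mathcal E_w(f_j)\ge-1$, Theorem 1 yields $\mathbb E\gamma(w)\ge s-o(1)$. The function $-\gamma$ is convex and $\sqrt R$-Lipschitz, so (T1) gives $\mathbb P\{\gamma(w)\le0\}\le n^{-\Omega(1)}$. Apply Lemma 1. ∎

*Proof of Theorem 3.* Take $\limsup\epsilon^*(G)<\epsilon_1<\epsilon_2=\epsilon$. For large $n$, there is an orthonormal basis with $\sum_je^{-\Lambda_{\epsilon_1}(f_j)}\ge1/2$.

Call $e$ *heavy* for a unit potential $f$ if $(\nabla_ef)^2\ge L^{-2}$. There are at most $L^2$ such edges. Obtain $\mathcal E'_w(f)$ from $\mathcal E_w(f)$ by replacing $w_e$ with $\bar w$ on all the other edges. Hoeffding's inequality gives
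$$\mathbb P\{|\mathcal E_w(f)-\mathcal E_w'(f)|>s/8\}\le2e^{-cL^2}.\tag{9}$$
The event $F(f)=\{\mathcal E'_w(f)\le-3s/8\}$ depends only on the heavy edges. By (7) and (9),
$$\mathbb P(F(f))\ge n^ce^{-\Lambda_{\epsilon_1}(f)}-2e^{-cL^2}.\tag{10}$$

Since $\sum_j(\nabla_ef_j)^2=R_e$, each edge is heavy for at most $RL^2$ of the $f_j$. Greedy coloring therefore divides the basis into at most $L^4$ classes, within each of which the heavy sets are disjoint. Within a class the events $F(f_j)$ are independent. By (10), their probabilities in some class sum to at least $n^c/(4L^4)\to\infty$.

Thus some $F(f_j)$ occurs with high probability. By (9) and a union bound, $\mathcal E_w(f_j)<0$ for that $j$ with high probability. Apply Lemma 1. ∎

### 6.2 Proofs for Section 3: Vertex-transitive background graphs

*Proof of Theorem 4.* In case (a), $Z_{\epsilon'}(G)\le(n-1)/n$. Hence $\epsilon^*(G)\ge\epsilon'$, and Theorem 2 applies.

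In case (b), let $f$ be a unit potential that attains $\Lambda_{\epsilon'}(G)$. Let $S$ be the set of endpoints of its heavy edges, so that $|S|\le2L^2$. The image of $S$ under a uniformly random automorphism meets a given vertex set $U$ with probability at most $|S||U|/n$. We can therefore choose greedily $\lfloor n/(4L^4)\rfloor$ automorphisms under which the images of $S$ are disjoint.

For the corresponding translates of $f$, the events $F(\cdot)$ are independent. By (10), with $\epsilon_1=\epsilon'$ and $\epsilon_2=\epsilon$, each has probability at least $n^{c-1}/2$. One of them occurs with high probability, and we conclude by (9) and Lemma 1. ∎

Let $H$ be the torus without repeated edges, and let $k=2d$ be its degree. Its effective resistances sum to $n-1$ and are equal by symmetry, so
$$R_e=\tfrac2k\big(1-\tfrac1n\big).$$
Repeating every edge $m$ times divides the resistances by $m$, so $G$ satisfies (2). Convexity of $I_\epsilon$ gives $\Lambda_\epsilon(G)=m\Lambda_\epsilon(H)$. The next two lemmas concern $H$. Their constants are uniform for $\epsilon$ in compact subsets of $(0,1/2)$.

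**Lemma 3.** *If $k$ is sufficiently large, then $\Lambda_\epsilon(H)=k\psi$.*

*Proof.* A vertex indicator costs $k\psi$. Suppose, for a contradiction, that
$$\sum_eI_\epsilon(t_e)<k\psi\qquad\text{and}\qquad\sum_et_e(\nabla_ef)^2\le0$$
for some $t$ and some unit potential $f$. Replacing $t_e$ by $\min\{t_e,\bar w\}$, we may assume that $h_e:=\bar w-t_e\ge0$. Pinsker's inequality gives $I_\epsilon(t_e)\ge h_e^2/2$, so $|h|=O(\sqrt k)$.

*Step 1: one vertex takes almost all of the cost.* Let $\chi_i$ be the indicator of vertex $i$ divided by $\sqrt k$. The Gram matrix of these potentials is $\mathbf I-A_H/k\preceq2\mathbf I$, where $A_H$ is the adjacency matrix of $H$. With $v_e$ as in the proof of Theorem 1 and $e=(i,j)$,
$$\Big|v_e-\frac{\chi_i-\chi_j}{\sqrt k}\Big|^2=R_e-\frac4k+\frac{2+2/k}k\le\frac2{k^2}.\tag{11}$$
Put $b_i=\langle\chi_i,f\rangle$ and $\alpha_i=k^{-1}\sum_{e\ni i}h_e$. Then $|b|^2\le2$ and $|\alpha|^2\le2|h|^2/k=O(1)$. By (11) and the Cauchy–Schwarz inequality,
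$$\bar w\le\sum_eh_e(\nabla_ef)^2=\frac1k\sum_{e=(i,j)}h_e(b_i-b_j)^2+O\Big(\frac{|h|}k\Big)=\sum_i\alpha_ib_i^2+O(k^{-1/2}).$$
The last sum is at most the norm of $\operatorname{diag}(\alpha)^{1/2}(\mathbf I-A_H/k)\operatorname{diag}(\alpha)^{1/2}$. The off-diagonal part of this matrix has Frobenius norm $k^{-1}(\alpha^\top A_H\alpha)^{1/2}=O(k^{-1/2})$. Hence some vertex $u$ has $\alpha_u\ge\bar w-O(k^{-1/2})$.

Put $T=\sum_{e\ni u}t_e=k(\bar w-\alpha_u)$. Using (3) on the edges at $u$ and Pinsker's inequality on the others, we obtain
$$\sum_{e\ni u}t_e^2+\sum_{e\not\ni u}h_e^2<2\beta T\le C\sqrt k.\tag{12}$$
In particular, $T>0$.

*Step 2: the form is positive.* Shift $f$ so that its average over the neighbors of $u$ is zero. Let $f'$ agree with $f$ except that $f'(u)=0$, and put $V=\sum_{j\sim u}f(j)^2$. Then $\langle\chi_u,f'\rangle=0$. Applying (11) to the $k$ edges at $u$ gives
$$V\le\frac2k\sum_{j\sim u}\langle\chi_j,f'\rangle^2+\frac4k\mathcal E(f')\le\frac8k\mathcal E(f').$$
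Minimizing over the value $f(u)$ and using (12),
$$\sum_{e\ni u}t_e(\nabla_ef)^2\ge-V-\frac VT\sum_{e\ni u}t_e^2\ge-(1+2\beta)V.$$
Since $\sum_e(\nabla_ef')^4\le(2/k)\mathcal E(f')^2$, inequality (12) also gives
$$\sum_{e\not\ni u}t_e(\nabla_ef)^2\ge\bar w\,(\mathcal E(f')-V)-Ck^{-1/4}\mathcal E(f').$$
The whole form is therefore at least $(\bar w-Ck^{-1/4})\mathcal E(f')$. For large $k$ this is positive unless $f'=0$. If $f'=0$, the form equals $Tf(u)^2>0$. Both cases are contradictions. ∎

**Lemma 4.** *If $d=2$, there is $c>0$ such that $\Lambda_\epsilon(H)\le4\psi-c$ for large $n$.*

*Proof.* Orient the four edges at a vertex $u$ away from $u$. The Gram matrix of their vectors $v_e$ has trace $2-2/n$. These four vectors sum to the indicator $\mathbf 1_u$, so $(1,1,1,1)$ is an eigenvector with eigenvalue one. Hence there is a unit eigenvector $y$ with $\sum y_e=0$ and eigenvalue $\mu\ge(1-2/n)/3$.

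The potential $f_1=\mu^{-1}\sum_{e\ni u}y_ev_e$ has gradient $y$ on the edges at $u$, and its energy is $1/\mu$. Its energy on the remaining edges is thus at most $2+o(1)$. Take $f=\mathbf 1_u+sf_1$, and set
$$t_e=-2\beta sy_e+\tfrac14(3\beta-\bar w)s^2\quad(e\ni u),\qquad t_e=\bar w\quad(e\not\ni u).$$
Expanding, and using (3) and $I_\epsilon(\bar w)=0$, we get
$$\sum_et_e(\nabla_ef)^2\le-(\beta-\bar w-o(1))s^2+O(s^3),$$
$$\sum_eI_\epsilon(t_e)=4\psi-\beta(\beta-\bar w)s^2+O(s^3).$$
Since $\beta>\bar w$, a small fixed $s>0$ proves the lemma. ∎

*Proof of Theorem 5.* A majority of the $km$ reports at a given vertex are wrong with probability $n^{-k\kappa\psi+o(1)}$. These events are independent over an independent set of vertices, and $H$ has such a set of size at least $n/(k+1)$. If $\kappa<\kappa^*$, one of them occurs with high probability. The ML estimator, which is optimal under the uniform prior, is then wrong.

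For (a), choose $d_0$ so that Lemma 3 holds for all noise levels in $[\epsilon,(\epsilon+1/2)/2]$. If $\kappa>\kappa^*$, this interval contains some $\epsilon'>\epsilon$ with $k\kappa\psi(\epsilon')>1$. Theorem 4(a) applies.

For (b), every cut of the two-dimensional torus is an edge-disjoint union of cycles of the dual torus. There are at most $n4^\ell$ dual cycles of length $\ell$, and $\ell\ge4$. The signs along such a cycle have a nonpositive sum with probability at most $e^{-\ell m\psi}$. If $4\kappa\psi>1$, the union bound tends to zero, so the ML estimator is correct with high probability.

By Lemma 4, we can fix $\epsilon'<\epsilon$ and $\lambda<4\psi(\epsilon)$ such that $\Lambda_{\epsilon'}(H)\le\lambda$ for large $n$. Theorem 4(b) gives the last assertion with $\kappa_1=1/\lambda$. ∎

### 6.3 Proofs for Section 4: Random sums of rank-one matrices

Let $P_{ef}=\langle v_e,v_f\rangle$ and $Q_{ef}=P_{ef}^2/R$. In this subsection $f$ denotes an index in $E$. By (5), $0\preceq P\preceq\mathbf I$ and $\sum_fP_{ef}^2\le R$. So $Q$ has entries in $[0,R]$ and row sums at most one. By the Schur product theorem, $0\preceq Q\preceq\mathbf I$. Also,
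$$\|X(y)\|\le\|y\|_\infty,\qquad\|X(y)\|_F^2=R\,y^\top Qy\le R|y|^2.\tag{13}$$

Fix $\delta\in(0,1)$. Constants below may depend on $\delta$ and $C_0$. For a large constant integer $k$, chosen in Lemma 5, put
$$K=\mathbf I-(\mathbf I-Q)^k.$$
Expanding in powers of $Q$ shows that $K$ has absolute row sums at most $2^k$ and entries of absolute value at most $2^kR$. Obtain $K'$ from $K$ by setting to zero the entries of absolute value below $L^{-2}$. Each row and column of $K'$ has at most $2^kL^2$ nonzero entries. Define the smoothed noise and its exceptional set by
$$y=K'\omega,\qquad B=\{e:|y_e|>\delta\}.$$
Then $\|y\|_\infty\le2^k$. The rows of $K'$ have squared norm at most $4^kR$, so Hoeffding's inequality gives, for large $n$,
$$\mathbb P\{e\in B\}\le p:=n^{-c}.\tag{14}$$
For $S\subset E$, let $y_S$ be $y$ with its coordinates outside $S$ set to zero.

**Lemma 5.** *If $k$ is large enough, then $\|X(\omega)-X(y_B)\|\le4\delta$ with high probability.*

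*Proof.* Decompose
$$\omega-y_B=(\mathbf I-Q)^k\omega+(K-K')\omega+y_{E\setminus B}.$$
The last term has sup norm at most $\delta$. The rows of $K-K'$ have squared norm at most $2^kL^{-2}$. By Hoeffding's inequality and a union bound, the middle term also has sup norm at most $\delta$ with high probability. By (13), these two terms contribute at most $2\delta$.

For the first term, apply (T4) to the Gaussian series $X(g')$, where $g'=(\mathbf I-Q)^kg$. The covariance of $g'$ is at most $\mathbf I$, so adding an independent centered Gaussian vector to $g'$ produces a standard one. Hence
$$\mathbb EX(g')^2\preceq\mathbb EX(g)^2=\sum_e|v_e|^2v_ev_e^\top\preceq R\,\mathbf I,$$
and $\sigma^2\le R$. By (13), $v^2=R\|Q(\mathbf I-Q)^{2k}\|\le R/(2k)$. Now (T2) and the second bound in (T4) give
$$\mathbb E\|X((\mathbf I-Q)^k\omega)\|\le C\big(\sqrt R\,L^{1/4}+\sqrt{RL}\,k^{-1/4}\big)$$
with an absolute constant $C$. Choose $k$ so that this is at most $\delta$ for large $n$. The norm is a convex $\sqrt R$-Lipschitz function of $\omega$, so by (T1) it is at most $2\delta$ with high probability. ∎

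Say that distinct indices $e,f$ *overlap* if rows $e$ and $f$ of $K'$ have intersecting supports. For a family of pairwise nonoverlapping indices, the variables $y_e$ are jointly independent. Each index overlaps $O(L^4)$ others.

Say that distinct $e,f$ are *linked* if they overlap or $|P_{ef}|>L^{-20}$. The link graph has degree at most $O(L^4)+RL^{40}\le L^{40}$. A *component* is a connected component of the subgraph induced on $B$. Let $P_0$ be the block diagonal part of $P_{B,B}$, with one block for each component.

**Lemma 6.** *There is a constant $s$ such that, with high probability:*

*(a) every component lies in a ball of radius $2s$ of the link graph;*

*(b) $\|P_{B,B}-P_0\|\le1/L$.*

*Proof.* (a) Suppose that the component of some $e\in B$ leaves the ball of radius $2s$ about $e$. It then contains indices at link distances $0,2,\dots,2s$ from $e$, and these do not overlap. For fixed $s$ there are $n^2L^{O(1)}$ possible tuples. By (14), each lies in $B$ with probability at most $p^{s+1}$. The union bound tends to zero if $s$ is large.

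(b) Obtain $M$ from $P$ by setting the diagonal and all linked entries to zero. Its entries have absolute value at most $L^{-20}$, its columns have norm at most one, and
$$\|M\|\le1+(L^{40}+1)R\le L^{40}.$$
The matrix $P_{B,B}-P_0$ equals $M_{B,B}$ minus its block diagonal part, so its norm is at most $2\|M_{B,B}\|$.

Color $E$ with $O(L^8)$ colors so that indices at distance one or two in the overlap graph have different colors. Fix two color classes $E_1,E_2$, possibly equal. On $E_1\cup E_2$ the overlap graph is a matching. It divides this set into units of size one or two, and $M$ vanishes within each unit.

Assign each unit independently and uniformly to one of two sides $J_1,J_2$. Every nonzero entry of $M_{E_1,E_2}$ has its row in $J_1$ and its column in $J_2$ with probability $1/4$. By Jensen's inequality,
$$\mathbb E\|M_{B\cap E_1,B\cap E_2}\|\le4\,\mathbb E\|M_{B_1,B_2}\|,\qquad B_i=B\cap E_i\cap J_i.$$
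Given the sides, the indices in $(E_1\cap J_1)\cup(E_2\cap J_2)$ are pairwise nonoverlapping, so they belong to $B$ independently.

Apply (T3) to the sum of the outer products of the columns selected by $B_2$, conditionally on $B_1$. Then apply it to the diagonal matrices $\mathbf 1_{\{e\in B_1\}}\operatorname{diag}(M_{ef}^2:f\in E)$. This gives
$$\mathbb E\|M_{B_1,B_2}\|^2\le2p\|M\|^2+2L\,\mathbb E\max_f\sum_{e\in B_1}M_{ef}^2\le2pL^{80}+2L(2p+2L^{-39})=O(L^{-38}).$$
Summing over the $O(L^{16})$ pairs of colors, we obtain $\mathbb E\|M_{B,B}\|=O(L^{-3})$. Markov's inequality proves (b). ∎

Let $U_e$ be the ball of radius $2s$ about $e$ in the link graph, so that $|U_e|=L^{O(1)}$. Define the deterministic sets
$$\mathcal X_e=\Big\{x=\sum_{f\in U_e}c_fv_f:\ |x|=1,\ |c|\le2^k/\delta\Big\}.$$
For a set $\mathcal X$ of unit vectors, put
$$\Gamma(\mathcal X)=\mathbb E\sup_{x\in\mathcal X\cup\{0\}}\langle x,X(\omega)x\rangle.$$

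**Lemma 7.** $\mathbb E\,\lambda_{\max}(X(\omega))\le\Gamma\big(\bigcup_e\mathcal X_e\big)+9\delta+o(1)$.

*Proof.* Since $\|X(\omega)\|\le1$, it suffices to prove the corresponding inequality on the events of Lemmas 5 and 6. We may assume that $\lambda:=\lambda_{\max}(X(\omega))\ge6\delta$.

Let $Y=\operatorname{diag}(y_e:e\in B)$. The matrices $X(y_B)$ and $P_{B,B}^{1/2}YP_{B,B}^{1/2}$ have the same nonzero eigenvalues. Both $P_{B,B}$ and $P_0$ are positive semidefinite contractions, and
$$\|P_{B,B}^{1/2}-P_0^{1/2}\|\le\|P_{B,B}-P_0\|^{1/2}=o(1).$$
Therefore $P_0^{1/2}YP_0^{1/2}$ has an eigenvalue $\lambda'\ge\lambda-4\delta-o(1)\ge\delta$. This matrix is block diagonal, so $\lambda'$ is an eigenvalue of $X(y_S)$ for some component $S$.

Let $x$ be a corresponding unit eigenvector. The eigenvalue equation gives $x=\sum_{f\in S}c_fv_f$ with $c_f=y_f\langle v_f,x\rangle/\lambda'$. Thus $|c|\le2^k/\delta$, and $x$ belongs to some $\mathcal X_e$ by Lemma 6(a). By Lemma 6(b),
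$$\sum_{f\in B\setminus S}\langle v_f,x\rangle^2=|P_{B\setminus S,S}\,c|^2=o(1).$$
Hence $\langle x,X(y_B)x\rangle\ge\lambda'-o(1)$. Lemma 5 now gives $\langle x,X(\omega)x\rangle\ge\lambda-9\delta$ for large $n$. ∎

*Proof of Theorem 6.* A diagonal entry never exceeds $\lambda_{\max}$, so only the upper bound on $\mathbb E\lambda_{\max}$ needs proof.

*Discretization.* For a vector $x$, let $a(x)=(\langle v_f,x\rangle^2)_{f\in E}$, so that $\langle x,X(\omega)x\rangle=\langle a(x),\omega\rangle$. The set $\mathcal X_e$ lies in a subspace of dimension $L^{O(1)}$. Applying the first bound in (T4) to the compression of $X(g)$ to that subspace gives
$$\ell(a(\mathcal X_e))=O\big(\sqrt{\log L/L}\big).$$
By (T2), there is a set $\mathcal N_e\subset\mathcal X_e$ of size $\exp(O(\sqrt L\log L))=n^{o(1)}$ such that $a(\mathcal N_e)$ is an $L^{-3/4}$-net of $a(\mathcal X_e)$.

The loss from restricting to $\mathcal N_e$ is at most
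$$F_e=\sup\big\{\langle a-a',\omega\rangle:\ a,a'\in a(\mathcal X_e),\ |a-a'|\le L^{-3/4}\big\}.$$
This function is convex and $L^{-3/4}$-Lipschitz, and its mean is $o(1)$ uniformly in $e$, by (T2). Hence (T1) gives $\mathbb E\max_eF_e\le o(1)+CL^{-3/4}\sqrt L=o(1)$. With $\mathcal N=\bigcup_e\mathcal N_e$, we obtain
$$\Gamma\Big(\bigcup_e\mathcal X_e\Big)\le\Gamma(\mathcal N)+o(1).\tag{15}$$

*Choice of the basis.* For $x\in\mathcal N_e$ and any vector $z$,
$$\langle x,z\rangle^2\le(2^k/\delta)^2\sum_{f\in U_e}\langle v_f,z\rangle^2.$$
Each $f$ lies in $L^{O(1)}$ of the balls $U_e$. It follows that $\sum_{x\in\mathcal N}xx^\top\preceq W\mathbf I$ for some $W$ with $1\le W=n^{o(1)}$. So the Gram matrix of $\mathcal N$ has unit diagonal and norm at most $W$.

Apply (T5) to this Gram matrix minus the identity, with $\eta=1/(WL)$. It divides $\mathcal N$ into $n^{o(1)}$ classes, each with a Gram matrix within $1/L$ of the identity in norm. The supremum defining $\Gamma$ for a class is a convex $\sqrt R$-Lipschitz function of $\omega$. Since $R\log n^{o(1)}=o(1)$, (T1) gives a class $\mathcal N'$ with
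$$\Gamma(\mathcal N)\le\Gamma(\mathcal N')+o(1).\tag{16}$$

Multiply the matrix whose columns are the vectors of $\mathcal N'$ by the inverse square root of its Gram matrix. This produces an orthonormal family and moves each vector by at most $1/L$. Complete the family to an orthonormal basis $(u_j)$. Since $\|X(\omega)\|\le1$ and $\mathbb E|\langle u_1,X(\omega)u_1\rangle|\le\sqrt R$,
$$\Gamma(\mathcal N')\le\mathbb E\max_j\langle u_j,X(\omega)u_j\rangle+2/L+\sqrt R.\tag{17}$$
This basis is deterministic. Lemma 7 and (15)–(17) prove the upper bound with error $9\delta+o(1)$. Since $\delta$ is arbitrary, the theorem follows. ∎
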